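# The Price of Stability: Superpolynomial Lower Bounds at Any Depth via Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep architectures are often designed so that every intermediate activation has low sensitivity to random perturbations. We show that a constraint of this kind can cost superpolynomially in size, even when the target function is itself insensitive. We allow any depth, any linear wiring, and $L$-Lipschitz modules and attention scores. We assume that the answer survives worst-case errors of size $\delta\le 1$ in the activations. Sensitivity $\mathbb S$ is the expected largest response of a hidden state to resampling of the $n$ input tokens. We prove that detecting any planted pattern of $k$ tokens whose proper subsets look uniform takes $(2^{-O(k)}\delta^2n/(L^6\mathbb S))^{\lceil k/2\rceil}$ modules. The exponent is optimal for $k$-SUM. For constant $\delta$ and $L$, there is a task of sensitivity $O(\log n)$ that $O(n^3)$ neurons solve, but that needs $n^{\Omega(\log n)}$ modules once $\mathbb S\le n^{0.9}$. For bounded states without attention heads, the bound grows to $n^{\Omega(\sqrt n)}$ on a task of sensitivity $O(\sqrt n)$. If the errors are random, or if sensitivity is averaged before it is maximized, the cost of stabilizing a circuit falls to a nearly linear factor.

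## 1. Introduction

Much of Transformer design is concerned with stability. Liu et al. (2020) traced difficult training to the amplification of small perturbations. Davis et al. (2021) formalized this effect as *sensitivity* and gave rules for tracking it through the intermediate activations. These rules led to the Catformer, in which each module reads the concatenated outputs of all earlier modules.

This approach leaves a basic question open: what is given up by keeping every activation insensitive? A network with an insensitive output cannot compute a sensitive function such as parity. But suppose that the target is insensitive, and that some small network computes it. One might hope that a better wiring, or more depth, would then give a small network that is insensitive throughout.

We show that this hope is false, in the precise sense of Section 3. The paper has two parts.

First, we prove **size lower bounds that do not depend on depth or wiring** (Section 4). They apply to networks that tolerate small worst-case errors and whose hidden states respond weakly to resampled tokens. They hold at arbitrary weights and use no complexity-theoretic conjecture. The proof runs the network on several inputs that contain no pattern. It then combines these runs linearly into a slightly perturbed run on an input that does contain one.

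Second, we determine the **price of stability** on concrete tasks (Section 5). Finding a short linear dependence among the tokens is an insensitive task with a cubic-size network. Making the hidden states insensitive raises the size to $n^{\Theta(k)}$, where $k$ is the length of the dependence. This holds for $k$ up to $c\log n$ in general, and for polynomially large $k$ with bounded states and no attention heads. For $k$-SUM with fixed $k$ we obtain the exact exponent $\lceil k/2\rceil$. The case $k=3$ proves the Match3 conjecture of Sanford et al. (2023) for Transformers that are stable in our sense.

## 2. Background and Preliminaries

We define the networks under study (Section 2.1) and review earlier lower bounds (Section 2.2).

### 2.1. Architectures

The input is $X=(X_1,\dots,X_n)\in\Omega^n$ for a finite alphabet $\Omega$. All vector norms are maximum norms. A network of *size* $M$ is a sequence of modules $g=1,\dots,M$. Each has a *state* $u_g$ and an *output* $h_g$, which are vectors of any dimension. An *ordinary module* computes

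$$u_g=\sum_{i=1}^n e_{gi}(X_i)+\sum_{j<g}W_{gj}h_j,\qquad h_g=F_g(u_g)+\xi_g. \tag{1}$$

The embeddings $e_{gi}$ and the matrices $W_{gj}$ are arbitrary. The function $F_g$ is any $L$-Lipschitz map, where $L\ge1$. A *neuron* is a scalar ordinary module.

An *attention head* takes an earlier output $q$ as its query, attends to a nonempty set $A$ of earlier modules, and computes

$$Z=\sum_{j\in A}e^{s_j(q,h_j)},\quad o=\frac1Z\sum_{j\in A}e^{s_j(q,h_j)}v_j(h_j),\quad u_g=(q,\log Z,o),\quad h_g=o+\xi_g. \tag{2}$$

The scores $s_j$ are $L$-Lipschitz in each argument. The values $v_j$ are $L$-Lipschitz and bounded by $L$. A head counts as one module, however large $A$ is.

The vectors $\xi_g$ form a *perturbation*, whose size is $\max_g\|\xi_g\|$. They can be read as rounding errors or as changes to the biases. We write $u_g(X)$ and $h_g(X)$ for the unperturbed run. The last output is a scalar, and its sign is the answer.

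**Special Case: Transformers.** At each position and layer, use one module per head, one for the feed-forward block, and an identity module for the residual stream. With $N$ layers and $H$ heads, $M=O(nNH)$. The constant $L$ is polynomial in the width, the weight magnitudes and the reciprocal of the regularizer in the normalization layer. Masks and position biases are allowed.

**Other Instantiations.** Eq. (1) is the concatenation wiring of the Catformer, without weight sharing. It contains residual connections, convolutions and all other linear token mixing. Scalar modules with $L=1$ give all ReLU networks.

### 2.2. Earlier lower bounds

**Sensitivity of the output.** Many limits on Transformers show that the output is insensitive and conclude that sensitive targets are hard (Hahn & Rofin, 2024; Kövér et al., 2026). Our targets are insensitive, so the obstruction must be found in the hidden states.

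**Robustness and size.** Robust interpolation of noisy data requires polynomial overparameterization (Bubeck & Sellke, 2021; von Berg et al., 2026). For unrestricted networks, superpolynomial lower bounds on explicit Lipschitz functions would settle open problems in complexity theory (Vardi et al., 2021). Lower bounds for general sequence models therefore tend to restrict depth (Sanford et al., 2023; Chen et al., 2024) or assume a hardness conjecture (Alman & Yu, 2025).

**Circuit complexity.** The closest argument is the clique lower bound of Rossman (2008) for constant-depth Boolean circuits, extended by Li et al. (2017). We take from it the idea of tracking how each gate responds to a planted structure. Assembling a false computation from true ones is the fusion method (Razborov, 1989; Karchmer, 1993). Our Lemma 3 is a simple variant of the restriction arguments of Gopalan et al. (2016b) and Lovett et al. (2018). The averaging in Theorem 2 resembles the majority rule of Gopalan et al. (2016a). The exponent $\lceil k/2\rceil$ is known for $k$-SUM in the different model of $k$-linear decision trees (Erickson, 1999).

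What is new here is the treatment of real states, attention, and sums with arbitrary weights whose partial sums may be highly sensitive. This yields both the exact exponent and a separation from polynomial size.

## 3. Stability

We define sensitivity and tolerance in Section 3.1. Section 3.2 shows that two natural relaxations of them cannot give superpolynomial separations.

### 3.1. Sensitivity and Tolerance

Let $X^{(i)}$ be $X$ with token $i$ replaced by an independent uniform token $X_i'$.

**Definition 1** (Sensitivity)**.** The sensitivity of a function $u$ at $X$, and the sensitivity of a network, are

$$\Gamma[u](X)=\sum_{i=1}^n\mathbb E_{X_i'}\|u(X^{(i)})-u(X)\|^2,\qquad \mathbb S=\mathbb E_X\max_g\Gamma[u_g](X),$$

where $X$ is uniform.

If each token is resampled with a small probability $t$, the mean squared change in $u$ is $t\,\Gamma[u](X)+O(t^2)$. For $\pm1$ tokens, the sum $n^{-1/2}\sum_iX_i$ has sensitivity $2$, while parity has sensitivity $2n$. Any network with bounded states has $\mathbb S=O(n)$. Thus $\mathbb S\le n^{1-\varepsilon}$ asks only for a polynomial improvement on the trivial bound.

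A *$k$-pattern* is a distribution on $\Omega^k$ under which any $k-1$ coordinates are independent and uniform. A *planted input* has a sample of the pattern at $k$ uniformly random distinct positions, and independent uniform tokens elsewhere. The main example is **$k$-SUM**: $\Omega$ is an abelian group, and the pattern is uniform on tuples with sum zero.

**Definition 2** (Tolerance)**.** A network *detects a pattern with tolerance $\delta$* if both of the following hold.

1. With probability at least $2/3$ over a uniform input, the unperturbed output is negative.
2. With probability at least $2/3$ over a planted input, the output is positive under every perturbation of size at most $\delta$.

Rescaling the activations changes both $\mathbb S$ and $\delta$. The meaningful quantity is $\mathbb S/\delta^2$.

### 3.2. Discussion

Davis et al. (2021) define sensitivity with respect to any chosen inputs of a function. They mainly apply it to weights at initialization and study its growth with depth. We apply a discrete version to tokens, at arbitrary weights, and study its growth with $n$. Our results do not say that low parameter sensitivity at initialization limits the trained network.

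Our definitions take the worst case in two places: over perturbations and over modules. If either is relaxed, every circuit with an insensitive output can be stabilized cheaply.

**Proposition 1** (Relaxations)**.** *Let a Boolean circuit with $s\ge n$ gates of fan-in two compute $f$, on tokens that are strings of at least $\log_2n$ bits. Put $\sigma=1+\mathbb E\,\Gamma[f]$.*

- ***Random errors.*** *A network with $O(sn\log s)$ neurons, $L=1$ and $\mathbb S=O(\sigma)$ computes $f$ on each input with probability at least $0.9$ when the $\xi_g$ are independent standard Gaussians.*
- ***Averaging first.*** *A network with $O(sn)$ neurons, $L=1$ and $\max_g\mathbb E\,\Gamma[u_g]=O(\sigma)$ computes $f$ under every perturbation of size at most $1/6$.*

The proof is in Appendix C.

## 4. Lower Bounds

Throughout, $2\le k\le n/2$. The proofs are in Appendices A and B.

### 4.1. Networks of Any Depth

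**Theorem 1.** *A network that detects a $k$-pattern with tolerance $\delta\in(0,1]$ has size*

$$M\ \ge\ \left(\frac{\delta^2\,n}{2^{17k}L^6\,\mathbb S}\right)^{\lceil k/2\rceil}.$$

*If it has no attention heads and all unperturbed states are integer vectors, then tolerance $0$ suffices, the $F_g$ may be arbitrary, and $M\ge(2^{-17k}n/\mathbb S)^{\lceil k/2\rceil}$.*

The factor $2^{17k}$ limits Theorem 1 to $k=O(\log n)$. Bounded states let us remove this limit, at the cost of a constant factor in the exponent.

**Theorem 2.** *Suppose that a network has no attention heads, that $L=1$, and that $\|u_g(X)-u_g(Y)\|\le B$ for all $g,X,Y$. If it detects a $k$-pattern with tolerance $\delta\in(0,B]$, then*

$$M\ \ge\ \frac{\theta}{10}\left(\frac{\theta^4B^2n}{55\,\mathbb S}\right)^{\theta(k-1)},\qquad \theta=\frac{\delta}{72B}.$$

### 4.2. Example: Three Tokens

We illustrate the proof of Theorem 1 for $k=3$. Resampling any nonempty subset $J$ of the planted tokens gives a uniform input. Call the resulting run $h^J$, and form

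$$\hat h=h^{1}+h^{2}+h^{3}-h^{12}-h^{13}-h^{23}+h^{123}.$$

This combination respects all linear wiring, and it reproduces the embeddings of the planted input. It also respects any nonlinear module that responds to only one of the three swaps. In a small insensitive network, every module is likely to be nearly of this kind. Then $\hat h$ is a perturbed run on the planted input, and it gives the answer for a uniform input.

## 5. The Price of Stability

We compare the lower bounds with explicit networks (Sections 5.1 and 5.2) and apply them to established architectures (Section 5.3). The proofs are in Appendices C and D.

### 5.1. An Insensitive Task That Needs Sensitive Activations

Let $\mathsf{Dep}_k$ be $k$-SUM over $\Omega=\mathbb F_2^{2n}$. Its target $f_k$ is the indicator that some $k$ tokens sum to zero.

**Theorem 3.** *Fix $\varepsilon>0$ and let $n$ be large.*

1. *The target satisfies $\Gamma[f_k]\le k$ on every input.*
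2. *A network with $O(n^3)$ neurons, $L=1$ and $B=6$ detects $\mathsf{Dep}_k$ with tolerance $1/6$. So does such a network with $n^{k+O(1)}$ neurons and $\mathbb S=O(k)$.*
3. *If $k\le\frac{\varepsilon}{34}\log_2n$, every network that detects $\mathsf{Dep}_k$ with tolerance $\delta\in(0,1]$ and $L^6\mathbb S/\delta^2\le n^{1-\varepsilon}$ has size at least $n^{\varepsilon k/4}$.*
4. *For every $k\le n/2$, a network as in Theorem 2 with constant $\delta,B$ and $\mathbb S\le n^{1-\varepsilon}$ needs size $n^{\Omega(k)}$ to detect $\mathsf{Dep}_k$.*

The cubic-size network already has constant tolerance and bounded states. The whole gap is therefore caused by the constraint on hidden sensitivity (Table 1).

*Table 1.* Size needed to detect $\mathsf{Dep}_k$ with $\delta=1/6$ and $L=1$. Here $c>0$ is a small constant.

| $k$ | Networks | Any $\mathbb S$ | $\mathbb S\le n^{0.9}$ |
|---|---|---|---|
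| $\lfloor c\log n\rfloor$ | all | $O(n^3)$ | $n^{\Theta(\log n)}$ |
| $\lfloor\sqrt n\rfloor$ | no heads, $B=6$ | $O(n^3)$ | $n^{\Theta(\sqrt n)}$ |

### 5.2. The Exact Exponent

**Theorem 4.** *Fix $k\ge2$. Let $\Omega$ be $\mathbb Z_{2^d}$ or $\mathbb F_2^d$, where $(k+1)\log_2n\le d=O(\log n)$. A network with $n^{\lceil k/2\rceil}\,\mathrm{polylog}(n)$ neurons, $L=1$ and $\mathbb S\le\mathrm{polylog}(n)$ detects $k$-SUM with tolerance $1/6$. Hence, among networks with $L$, $1/\delta$ and $\mathbb S$ all at most $n^{o(1)}$, the optimal size is $n^{\lceil k/2\rceil\pm o(1)}$.*

### 5.3. Results for Established Architectures

Match3 asks, at each position $i$, whether $X_i+X_j+X_l\equiv0\pmod Q$ for some $j,l$. Sanford et al. (2023) proved a polynomial lower bound for one layer of attention and conjectured one for any number of layers.

**Corollary 1** (Transformers)**.** *Let $Q\ge n^4$. Suppose that the signs of a Transformer's outputs give Match3 on every input, under every perturbation of size at most $\delta$. If $L$, $1/\delta$ and $\mathbb S$ are at most $n^{o(1)}$, then $NH\ge n^{1-o(1)}$.*

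For constant-depth Boolean circuits, the stability assumptions hold automatically.

**Corollary 2** (Circuits)**.** *Fix $k$ and $D$, and let tokens be bit strings. A depth-$D$ circuit of unbounded fan-in AND, OR and NOT gates that detects a $k$-pattern, with error at most $1/3$ on each distribution, has at least $n^{\lceil k/2\rceil}/\mathrm{polylog}(n)$ wires.*

## 6. Conclusion

An insensitive function can have small error-tolerant networks, all of which have highly sensitive hidden states. No choice of depth or linear wiring avoids this. The separation uses tokens of $2n$ bits and an algebraic task. It remains open whether a gap at sensitivity $n^{1-\varepsilon}$ occurs with tokens of $O(\log n)$ bits. We also do not know whether Theorem 2 extends to attention heads counted as single modules.

## A. Proof of Theorem 1

A network with $\mathbb S=0$ is constant and detects nothing, so we assume $\mathbb S>0$.

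### A.1. The Cube of Resampled Inputs

Let $Y$ be a planted input, with the pattern at positions $i_1,\dots,i_k$. Draw independent uniform tokens $Y'_1,\dots,Y'_k$. For $J\subseteq[k]$, let $Y^J$ be $Y$ with token $i_a$ replaced by $Y'_a$ for each $a\in J$. We abbreviate $u_g(Y^J)$ to $u_g(J)$, and likewise for $h_g$.

View the nonempty sets $J$ as the vertices of a cube with one corner removed. An edge in *direction* $a$ joins two sets that differ in $a$. Fix parameters $\eta,T>0$. An edge is *heavy for $g$* if $u_g$ changes along it by more than $\eta$, and *light* otherwise. A vertex $J$ is *typical* if $\max_g\Gamma[u_g](Y^J)\le T$. Put

$$p=\frac{2T}{\eta^2n}.$$

**Lemma 1** (Exposure)**.** *Fix $a_0\in J_0\subseteq[k]$. The input $Y^{J_0}$ is uniform, so $J_0$ is atypical with probability at most $\mathbb S/T$.*

*Reveal $Y^{J_0}$. Then, for directions $a\ne a_0$ in a fixed order, reveal $i_a$ and the token that a move in direction $a$ puts there. Suppose that $J$ is typical and differs from $J_0$ only in revealed directions. Given the revealed data, the edge at $J$ in the next direction is heavy for a given $g$ with probability at most $p$.*

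*Proof.* The token $Y_{i_{a_0}}$ is never used. By the definition of a pattern, all the other tokens of $Y$ and $Y'$ are independent and uniform, and independent of the positions. So the next position is uniform among at least $n-k\ge n/2$ possibilities, and its new token is uniform. The conditional mean squared change of $u_g$ is therefore at most $2T/n$. Both bounds follow from Markov's inequality. ∎

Let $X$ be a uniform input coupled with $Y$. We say that *erasure occurs* if some perturbation of size at most $\delta$ makes the output on $Y$ equal the unperturbed output on $X$.

**Lemma 2.** *If the network detects the pattern with tolerance $\delta$, erasure fails with probability at least $1/3$.*

*Proof.* Both events of Definition 2 hold with probability at least $1/3$. Together they exclude erasure. ∎

### A.2. Extrapolation

Put $r=\lceil k/2\rceil$ and $K=2^k$. For a function $\phi$ on the nonempty sets, define

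$$\hat\phi=\sum_{J\ne\emptyset}c_J\,\phi(J),\qquad c_J=(-1)^{|J|+1}.$$

Use the coordinates $\omega_a=\mathbf 1[a\notin J]$. Then $\hat\phi$ is the unique value at $J=\emptyset$ that extends $\phi$ to a multilinear polynomial of degree at most $k-1$. By the *degree* of $\phi$ we mean the degree of this extension. Each embedding term has degree at most one, so extrapolation returns its value on $Y$.

The *classes* of module $g$ are the connected components of its light edges, on the nonempty sets. Call $g$ *simple* if the indicator of each of its classes has degree at most $r-1$.

**Lemma 3.** *For each $g$, the probability that all vertices are typical and $g$ is not simple is at most $K^2(Kp)^r$.*

*Proof.* Suppose that a class indicator $\phi$ has a nonzero coefficient on $\prod_{a\in A}\omega_a$, where $r\le|A|\le k-1$. Pick $a_0\notin A$. Consider the subcube on which $\omega$ vanishes outside $A$. All its vertices contain $a_0$, and the alternating sum of $\phi$ over it is nonzero.

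Split any subcube with nonzero alternating sum along any of its directions. One of the two halves has nonzero alternating sum. Moreover, $\phi$ changes along some edge between the halves, and that edge is heavy.

Splitting repeatedly along the largest remaining direction gives subcubes $Q_0\subset Q_1\subset\dots\subset Q_r$ with $\dim Q_l=l$. For each $l$, a heavy edge joins $Q_{l-1}$ to $Q_l\setminus Q_{l-1}$. The chain is determined by the vertex $Q_0$ and a set of $r$ directions, so there are at most $K^2$ possible chains.

Fix a chain and reveal its directions in order, starting from $Q_0$. By Lemma 1, the conditional probability that some typical vertex of $Q_{l-1}$ has a heavy edge in the next direction is at most $2^{l-1}p\le Kp$. Multiply over $l$ and sum over chains. ∎

**Lemma 4** (Product rule)**.** *Suppose that all modules are simple. Then each $g$ has exactly one class $C_g$ with $\widehat{\mathbf 1_{C_g}}=1$, and its other class indicators extrapolate to $0$. If $\psi$ is constant on the classes of a module $j$, then for every $g$,*

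$$\hat\psi=\psi(C_j)=\sum_{J\in C_g}c_J\,\psi(J). \tag{3}$$

*Proof.* Let $\phi,\phi'$ be class indicators, possibly of different modules. The product of their extensions has degree at most $2(r-1)\le k-1$. By uniqueness, $\widehat{\phi\phi'}=\hat\phi\,\hat\phi'$.

Taking $\phi'=\phi$ gives $\hat\phi\in\{0,1\}$. The class indicators of one module sum to $1$, so exactly one extrapolates to $1$. For (3), expand $\psi$ in the class indicators of $j$, and apply the product identity with $\phi=\mathbf 1_{C_g}$. ∎

### A.3. The Perturbed Run

Set $\eta=\delta/(30L^3K^2)$.

**Lemma 5.** *If all modules are simple and the last module has no heavy edge, then erasure occurs with $X=Y^{[k]}$.*

*Proof.* Choose a representative in each class of each module. The last module has only one class, and there we choose $[k]$. Let $\tilde h_g(J)$ be the value of $h_g$ at the representative of the class of $J$. Let $u_g^*,h_g^*$ be the values at the representative of $C_g$.

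Within a class, $u_g$ varies by at most $K\eta$, and $h_g$ by at most $LK\eta$. An extrapolation has fewer than $K$ terms, so (3) gives

$$\|\hat u_g-u_g^*\|\le K^2\eta,\qquad\|\hat h_g-h_g^*\|\le LK^2\eta. \tag{4}$$

Let $y_g$ be the output of module $g$, before adding $\xi_g$, when the input is $Y$ and the earlier outputs are the $\hat h_j$. We claim that

$$\|y_g-h_g^*\|\le17L^3K^2\eta. \tag{5}$$

Given (5), take $\xi_g=\hat h_g-y_g$ for $g<M$, and $\xi_M=h_M^*-y_M$. By (4) and (5), this perturbation has size at most $18L^3K^2\eta\le\delta$. By induction on $g$, the perturbed run has hidden outputs $\hat h_g$ and final output $h_M(Y^{[k]})$. It remains to prove (5).

*Ordinary modules.* By linearity, the state computed from $Y$ and the $\hat h_j$ is exactly $\hat u_g$. Hence $\|y_g-h_g^*\|=\|F_g(\hat u_g)-F_g(u_g^*)\|\le LK^2\eta$.

*Attention heads.* Suppose that the query and all inputs of a head move by at most $t$. The scores then move by at most $2Lt$, and the softmax weights by at most $4Lt$ in $\ell_1$. Therefore

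$$\log Z\text{ moves by at most }2Lt,\qquad o\text{ moves by at most }5L^2t. \tag{6}$$

Write $u_g^*=(q^*,\log Z^*,o^*)$. For $J\in C_g$, let $\tilde Z(J),\tilde o(J)$ be the result of the head on the query $q^*$ and the inputs $\tilde h_j(J)$. These arguments are within $LK\eta$ of those in the true run at $J$. Also $\|u_g(J)-u_g^*\|\le K\eta$. So (6) gives

$$|\log\tilde Z(J)-\log Z^*|\le3L^2K\eta\le\frac1{10K},\qquad\|\tilde o(J)-o^*\|\le6L^3K\eta.$$

In particular, $|\tilde Z(J)/Z^*-1|\le1/(5K)$.

Let $Z^\circ,o^\circ$ be the result of the head on $q^*$ and the inputs $h_j^*$. With the query fixed, the $j$-th term of each sum in (2) is constant on the classes of $j$. Applying (3) term by term gives

$$Z^\circ=\sum_{J\in C_g}c_J\tilde Z(J),\qquad Z^\circ(o^\circ-o^*)=\sum_{J\in C_g}c_J\tilde Z(J)\,(\tilde o(J)-o^*).$$

Since $\sum_{J\in C_g}c_J=1$, the first identity gives $Z^\circ\ge\frac45Z^*$. Hence $\tilde Z(J)\le2Z^\circ$, and the second identity gives $\|o^\circ-o^*\|\le12L^3K^2\eta$.

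Finally, by (4), the arguments that define $y_g$ are within $LK^2\eta$ of those that define $o^\circ$. For the query, this uses that $q$ is part of $u_g$. By (6), $\|y_g-o^\circ\|\le5L^3K^2\eta$. Since $h_g^*=o^*$, this proves (5). ∎

### A.4. Counting

Put $R=\delta^2n/(L^6\mathbb S)$ and $T=9K\mathbb S$. Since $K\ge4$,

$$p=16200\,K^5/R\le K^{12}/R.$$

We may assume $R>K^{17}$, because otherwise the theorem is trivial.

Some vertex is atypical with probability at most $1/9$. There are at most $K^2$ edges. By Lemma 1, the probability that all vertices are typical and the last module has a heavy edge is at most $K^2p\le K^{-3}<1/9$. Lemmas 2, 3 and 5 now give

$$\frac13\le\frac29+MK^2(Kp)^r.$$

Since $9\le K^2$, we obtain $1\le MK^4(K^{13}/R)^r\le M(K^{17}/R)^r$. This is the first claim.

For integer states, use $\eta=1/(30K^2)$ and $R=n/\mathbb S$. Each state is now constant on its classes. Thus $\hat u_g=u_g^*$ and $\hat h_g=F_g(u_g^*)$ exactly, and Lemma 5 holds with the zero perturbation for arbitrary $F_g$. The counting is unchanged. ∎

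## B. Proof of Theorem 2

We use the cube of Appendix A.1, with $\eta=\theta B=\delta/72$ and $T=10\mathbb S/\theta$. Then

$$\frac{ep}{\theta}\le\frac{55\,\mathbb S}{\theta^4B^2n}=:\kappa.$$

We may assume $\kappa\le1$. Write $\phi(a)$ and $\phi(ab)$ for the values at $\{a\}$ and $\{a,b\}$. We replace the extrapolation by an average over ordered pairs:

$$\hat\phi=\operatorname*{avg}_{a\ne b}\,\bigl[2\phi(a)-\phi(ab)\bigr].$$

A given planted token is resampled in a fraction $1/k$ of the singletons and $2/k$ of the pairs. So this average again returns the embeddings of $Y$. The state computed from $Y$ and the $\hat h_j$ is therefore $\hat u_g$.

**The perturbation.** Let $\gamma_g=\operatorname{avg}_{a\ne b}\|u_g(a)-u_g(ab)\|$. Then $\hat u_g$ is within $\gamma_g$ of $\operatorname{avg}_au_g(a)$, and $\hat h_g$ is within $\gamma_g$ of $\operatorname{avg}_ah_g(a)$. The triangle inequality through $u_g(ab)$ gives $\operatorname{avg}_{a,b}\|u_g(a)-u_g(b)\|\le2\gamma_g$. Hence

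$$\operatorname*{avg}_a\|u_g(a)-\hat u_g\|\le3\gamma_g,\qquad\|\hat h_g-F_g(\hat u_g)\|\le4\gamma_g. \tag{7}$$

Call $a$ *bad* if, for some $g$, at least $\theta(k-1)$ of the edges from $\{a\}$ to the sets $\{a,b\}$ are heavy. Suppose that at most $\theta k$ indices are bad. Then for all $g$,

$$\gamma_g\le\eta+2\theta B=\delta/24.$$

By (7), a perturbation of size at most $\delta$ makes every hidden output equal to $\hat h_g$.

Let $X=Y^{\{a\}}$ for an independent uniform $a\in[k]$. This input is uniform. By (7) and Markov's inequality, $\|u_M(a)-\hat u_M\|\le\delta$ with probability at least $7/8$ over $a$. In that case we can choose $\xi_M$ so that erasure occurs.

**Counting.** Let $m=\lceil\theta(k-1)\rceil$. By Lemma 1 and a union bound over modules and over sets of $m$ directions, each index is bad with probability at most

$$\frac{\theta}{10}+M\binom{k-1}{m}p^m\ \le\ \frac\theta{10}+M\kappa^{\theta(k-1)}.$$

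Markov's inequality for the number of bad indices, together with Lemma 2, gives

$$\frac13\le\frac18+\frac1{10}+\frac M\theta\,\kappa^{\theta(k-1)}.$$

The last term is therefore at least $1/10$. ∎

## C. Constructions

### C.1. Circuits as Networks

Write a Boolean circuit with NAND gates, at a constant-factor cost. The embeddings supply its input bits. Replace a gate with inputs $h_a,h_b$ by the neuron

$$u=5-3h_a-3h_b,\qquad F(u)=\min(1,\max(0,u)).$$

If both inputs are within $1/6$ of their Boolean values, then $F(u)$ is exactly their NAND. Add a final identity neuron with state $2h-1$, where $h$ is the output gate.

This network is correct under every perturbation of size at most $1/6$. It has $L=1$, $B=6$ and integer states. A state changes only when an input of its gate changes. It therefore suffices to construct circuits and to count the positions that affect each gate.

### C.2. Proof of Proposition 1

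*Random errors.* Let $\tau=1/(6\sqrt n)$. Scale the hidden states and outputs of Appendix C.1 by $\tau$, so that the neurons clip to $[0,\tau]$. Every hidden state now has sensitivity at most $1$.

Replace each hidden neuron by $O(n\log s)$ copies, and let later neurons read their average. By a Gaussian tail bound, all averaged errors are at most $\tau/6$ with probability at least $0.99$. Give the final neuron the state $10(2\bar h/\tau-1)$, where $\bar h$ is the averaged output gate. On that event this state has the correct sign and magnitude at least $20/3$, so its own error flips the sign with probability below $0.01$. Its unperturbed sensitivity is $400\,\Gamma[f]$.

*Averaging first.* For each string $z$ of $\lceil\log_2n\rceil$ bits, compute the selector $\mathbf 1[X_1\text{ starts with }z]$. Make one copy of the circuit for each $z$, and AND its inputs and its output with the selector. Combine the results by a tree of OR gates. The size is $O(sn)$.

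Selectors and masked inputs depend on at most two tokens. If a copy is not selected, only position $1$ can affect its gates. It is selected with probability at most $1/n$, so its gates have expected sensitivity $O(1)$. Each value in the OR tree has the form $f(X)\wedge\mathbf 1[X_1\in A]$, whose sensitivity is at most $1+\Gamma[f]$. ∎

### C.3. Proof of Theorem 3

*Part 1.* Consider any family of $k$-sets of positions, and the indicator that one of them has sum zero. Where the indicator is $1$, only the $k$ positions of one witness can change it. Where it is $0$, resampling a position changes it with probability at most $2^n/2^{2n}$. So its sensitivity is at most $k$ everywhere. The target $f_k$ is the case of all $k$-sets.

*Part 2.* Planted tokens are always linearly dependent. Uniform tokens are dependent with probability at most $2^{-n}$. Gaussian elimination tests dependence with $O(n^3)$ gates: for each vector in turn, locate its first nonzero coordinate, and clear that coordinate in every later vector.

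For the second network, test each $k$-set separately and combine the tests by an OR tree. A gate inside a test depends on $k$ tokens. The values in the tree are covered by the proof of Part 1. Appendix C.1 converts both circuits.

*Parts 3 and 4.* In Part 3 we have $2^{17k}\le n^{\varepsilon/2}$, so Theorem 1 gives $M\ge n^{\varepsilon k/4}$. Part 4 follows directly from Theorem 2. ∎

### C.4. Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, we run the meet-in-the-middle algorithm of Horowitz & Sahni (1974) on a butterfly network.

**The circuit.** Let $r=\lceil k/2\rceil$. A *left item* is an $r$-set of positions, labeled by the sum of its tokens. A *right item* is a $(k-r)$-set, labeled by minus the sum. Labels are $d$-bit strings. Order the items, and pad with empty slots to length $2^m=O(n^r)$. For large $n$ we have $m\le d$.

For $0\le t\le m$, create a node $(P,z)$ for each dyadic block $P$ of $2^t$ slots and each $z\in\{0,1\}^t$. The node lists, in order and with their labels, the items of $P$ whose label starts with $z$. Lists are truncated at a capacity $\Lambda=\mathrm{polylog}(n)$, fixed below.

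A node at level $0$ reads at most $r$ tokens. Any other node concatenates and filters two lists from the previous level. There are $O(n^r\log n)$ nodes, and each needs $\mathrm{polylog}(n)$ gates.

At level $m$, test each list for disjoint left and right items with equal labels. Combine the tests by an OR tree. If no list overflows, the circuit accepts exactly when some $k$ tokens sum to zero. On a uniform input this has probability at most $n^k/2^d\le1/n$.

**Loads.** A *variant* of an item replaces at most one of its tokens $X_i$ by $X_i'$. For a node $(P,z)$ at level $t$, let $V$ count the variants of its items whose label starts with $z$. There are at most $(k+1)2^t$ variants.

Expand $\mathbb EV^l$ as a sum over sequences of $l$ variants, and consider them in order. A variant that uses a new variable is counted with conditional probability $2^{-t}$. At most $2(lk+1)^k$ variants use only earlier variables. Hence

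$$\mathbb EV^l\le\bigl(k+1+2(lk+1)^k\bigr)^l.$$

The same bound holds for the number $V_0$ of variants of $k$-sets with sum zero, because $n^k\le2^d$. It also holds for $V$ on a planted input. To see this, condition on the planted positions and tokens, and count those $k$ tokens as earlier variables. There are still at most $lk$ earlier variables at each step.

Take $l=\lceil(r+3)\log_2n\rceil$ and $\Lambda=2(k+1+2(lk+1)^k)$. By Markov's inequality, each count exceeds $\Lambda$ with probability at most $n^{-r-3}$. So with probability $1-O(n^{-2})$ all counts are at most $\Lambda$. In particular, the circuit is correct with high probability on both distributions.

**Sensitivity.** Let $X,X'$ be uniform, and suppose that all counts are at most $\Lambda$. Then no list overflows on $X$ or on any $X^{(i)}$. Position $i$ changes a list only if it belongs to the item of a counted variant. It changes a value in the OR tree only if it belongs to a set counted by $V_0$. So each state is changed by at most $2k\Lambda$ positions.

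On the remaining event, at most $n$ positions change a state. Moving the expectation over $X'$ outside the maximum in Definition 1 gives $\mathbb S=O(k\Lambda)+O(n\cdot n^{-2})$. ∎

## D. Proofs of the Corollaries

**Corollary 1.** We may assume $\delta\le1$. Plant a zero-sum triple and use Appendix A with $k=3$. Since $Q\ge n^4$, with probability $1-O(1/n)$ none of the seven uniform inputs $Y^J$ contains a match. All their outputs are then negative.

Suppose also that every module is simple. No module reads the final outputs, so by (5) we can perturb each of them to its value $h_g^*$. This gives a perturbed run on $Y$ with all outputs negative, which contradicts correctness.

So some module is not simple with probability $1-O(1/n)$. With the parameters of Appendix A.4, Lemma 3 gives $MK^2(Kp)^2\ge8/9-O(1/n)$. Thus $M\ge n^{2-o(1)}$, while $M=O(nNH)$. ∎

**Corollary 2.** Let the circuit have $W$ wires. We may assume $W\le n^{\lceil k/2\rceil}$. Expand its gates into $O(W)$ gates of fan-in two. Up to negation, each new gate computes a function that has a circuit of depth $D$ and size at most $W$.

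We use the following consequence of the switching lemma (see Rossman, 2019). For such functions there is $1\le\lambda=O(\log n)^D$ with this property: a uniformly random restriction that leaves each variable free with probability $\rho$ has decision-tree depth at least $t$ with probability at most $(\rho\lambda)^t$.

Take $\rho=1/(2\lambda)$. If a point has at least $4\lambda t$ sensitive coordinates, then at least $t$ of them stay free with probability at least $1/2$. The restriction through that point then has depth at least $t$. So a uniform point has this many sensitive coordinates with probability at most $2^{1-t}$.

For fixed $X,X'$, apply this bound to the function of $b\in\{0,1\}^n$ in which $b_i$ selects $X_i$ or $X_i'$. Each input bit becomes a constant or a literal, so size and depth do not increase. Since $X_i$ and $X_i'$ are exchangeable, the same tail bound holds for the number of positions whose resampling changes the gate.

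A union bound with $t=\lceil\log_2(nW)\rceil$ gives $\mathbb S\le\mathrm{polylog}(n)$ for the network of Appendix C.1. Theorem 1 completes the proof. ∎
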